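\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sph}{\widehat{\mathbb{C}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Gain versus number of modes]{Gain versus number of modes in finite dimensional boundary controller design}
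\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{boundary feedback, feedback gain, Fourier modes, rapid stabilization, reaction-diffusion equation.}
\subjclass[2020]{31A15, 35K57, 93B55, 93C20, 93D15, 93D23}

\begin{abstract}
We consider linear, time independent Dirichlet controllers that read the first $N$ Fourier modes of a one dimensional reaction-diffusion equation and stabilize it at rate $\gamma$. We determine how the least gain (the $L^2$ norm of the feedback kernel) depends on $N$, as $\gamma\to\infty$ with $N=O(\gamma)$. Let $r\asymp\sqrt\gamma$ be the number of modes that are too slow without control. If $N/r\to n\in[1,\infty)$, the logarithm of the least gain is asymptotic to $\Phi(n)r$, and we give a formula for $\Phi$. If $r\ll N\ll r^2$, the least gain is $r\exp((c_*+o(1))r^2/N)$, where $c_*=2.005\ldots$ is explicit. If $N$ is proportional to $r^2$, the least gain is asymptotically proportional to $r$, with a constant given by the resolvent of the sine kernel. Thus the mode count $N\gtrsim\gamma$ in the finite dimensional backstepping design of Kalantarov, \"Ozsar{\i} and Y{\i}lmaz is exactly the order needed for a gain $O(\sqrt\gamma)$, although their controller has a gain exponential in $\sqrt\gamma$. The same results hold for local stabilization of the cubic equation. They concern the gain only, and not the constant in the decay estimate.
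\end{abstract}
\maketitle

\section{Introduction}

This paper determines how much gain a boundary controller needs in order to reach a prescribed decay rate when it may read only finitely many Fourier modes of the state. We work with the plant studied by Kalantarov, \"Ozsar{\i} and Y{\i}lmaz \cite{KOY}:
\begin{equation}\label{plant}
\begin{cases}
u_t-\nu u_{xx}-\alpha u+\kappa u^3=0,\quad x\in(0,L),\ t>0,\\
u(0,t)=0,\quad u(L,t)=g(t),\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
where $\nu,\alpha>0$ and $\kappa\in\{-1,0,1\}$. The controllers have the form
\begin{equation}\label{feedback}
g(t)=\int_0^L\xi(x)u(x,t)\,dx,\qquad \xi\in\operatorname{span}_{\mathbb R}\{\sin(j\pi x/L):1\le j\le N\}.
\end{equation}
The finite dimensional backstepping controller of \cite{KOY} is one of them. Its rapid stabilization theorem uses a number of modes proportional to the decay rate $\gamma$, whereas pole placement needs only a number proportional to $\sqrt\gamma$. We show what the additional modes can be worth. They allow the gain to drop from exponential size to the order $\sqrt\gamma$, and no smaller order of $N$ allows this.

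\subsection{Preliminaries}\label{prelim}
We write $\|\cdot\|$ for the $L^2$ norm, $\lambda_1=(\pi/L)^2$, $\HH=\{\re p>0\}$, $\sph$ for the Riemann sphere, and $\Var$ for total variation. The Fourier transform is $\hat\varphi(v)=\int\varphi(t)e^{-ivt}dt$. Outside Section \ref{sec_nonlin}, the constants $C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the decay rate or on $N$. We use the following classical facts; see \cite{Gar,Ran,ST}.
\begin{itemize}
\item Harnack's inequality: If $Y\ge0$ is harmonic in $\HH$ and $0<w\le w'$, then $Y(w')\ge(w/w')Y(w)$ and $Y(w)\ge(w/w')Y(w')$.
\item Cauchy integrals: For a real function $\theta$ on $(0,\infty)$, extended as an odd function, put
\[
\cH\theta(p)=-\int_0^\infty\frac{2\omega\,\theta(\omega)}{p^2+\omega^2}\,d\omega=-\int_{\mathbb R}\frac{\theta(\omega)}{\omega+ip}\,d\omega,\qquad p\in\HH .
\]
The operator $\cH$ commutes with dilations, and $\im\cH\theta(i\omega)=\pi\theta(\omega)$ a.e.\ if $\theta\in L^2$. Values on the imaginary axis are always limits from $\HH$. If $\Psi$ is in the Hardy space $H^2(\HH)$ and is real on $(0,\infty)$, then $\pi\Psi=\cH[\im\Psi(i\,\cdot)]$.
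\item Privalov's estimate: If $|\theta(\omega)|\le\epsilon/(1+|\omega|)$ and $|\theta(\omega)-\theta(\omega')|\le\epsilon|\omega-\omega'|^{1/4}$ on $\mathbb R$, then $\cH\theta$ is continuous on $\overline\HH$ and $|\cH\theta|\le C\epsilon$.
\item Equilibrium in a convex field \cite[Theorems I.1.3 and IV.1.10, Sections I.4--I.5]{ST}: Let $Q:[x_1,x_2]\to(-\infty,\infty]$ be convex, continuous, and finite on $(x_1,x_2]$. There is a positive measure $\mu$ of any prescribed positive mass with the following properties. Its support is a nondegenerate subinterval of $[x_1,x_2]$. Its potential $\int\log|x-x'|\,d\mu(x')$ is continuous on $\mathbb C$. The potential minus $Q$ equals a finite constant on the support, and is at most that constant on $[x_1,x_2]$.
\end{itemize}

\subsection{Problem statements}
We say that a kernel $\xi$ \emph{has rate} $\gamma>0$ if, for some constant $C_\xi$, all solutions of \eqref{plant}--\eqref{feedback} with $\kappa=0$ satisfy
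\begin{equation}\label{decay}
\|u(t)\|\le C_\xi e^{-\gamma t}\|u_0\|,\qquad t\ge0 .
\end{equation}
The \emph{gain} of $\xi$ is the dimensionless number $\sqrt{L/\pi}\,\|\xi\|$. Set
\[
r=\sqrt{\frac{\gamma+\alpha}{\nu\lambda_1}} .
\]
Without control, the $j$-th mode decays faster than $e^{-\gamma t}$ exactly when $j>r$. If $N+1<r$, the datum $\sin((N+1)\pi x/L)$ shows that no kernel has rate $\gamma$. We therefore assume throughout that $r\ge2$ and $N\ge\lfloor r\rfloor$. Let $G(N,r)$ be the infimum of the gains of the kernels \eqref{feedback} that have rate $\gamma$. By Lemma \ref{reduction} it is finite and depends only on $N$ and $r$. It is nonincreasing in $N$.

\begin{prob}\label{prob1}
How does $G(N,r)$ depend on $N$ when $r$ is large?
\end{prob}

The second problem asks for the minimal number of modes, as in \cite{KOY}, but under a bound on the gain.

\begin{prob}\label{prob2}
Given $M>0$, what is the least $N=N_*(r,M)\ge\lfloor r\rfloor$ with $G(N,r)\le M$?
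\end{prob}

\begin{rem}
The limit $r\to\infty$ covers both rapid stabilization ($\gamma\to\infty$) and stabilization of a very unstable plant at a fixed rate ($\alpha\to\infty$).
\end{rem}

\subsection{Discussion of previous work and motivation}
The design of \cite{KOY} maps the closed loop to a target model in which the first $N$ modes receive an extra damping $\mu$. Its rapid stabilization theorem gives the rate $\gamma=\nu\lambda_1-\alpha+\mu N/(N+1)$ and requires $N+1>\mu/(2\nu\lambda_1)$. In our notation this requirement is $N>(r^2-1)/2$. The extension to the Ginzburg--Landau equation in \cite{MOY} also has a mode count that is linear in the damping.

Estimates in terms of the decay rate are known for several particular designs. Coron and Nguyen \cite{CN} bound the backstepping kernel by $e^{C\sqrt\gamma}$, and Xiang \cite{X} obtains bounds of this size with finite dimensional interior feedback. Fredholm backstepping and linear quadratic feedback are treated in \cite{GHMXZ} and \cite{XXZ1}. The closest result is that of Xiang, Xiao and Zhang \cite{XXZ2}. They add an integrator at the boundary, place the poles of $N\asymp\sqrt\gamma$ modes, and bound the gain by $e^{O(\sqrt\gamma\log\gamma)}$. For systems of fixed finite dimension, Mehrmann and Xu \cite{MX} study the gain when the poles may vary in a region, and Quan and Wang \cite{QW} find the order of the best constant in \eqref{decay}. We are not aware of earlier work on the dependence of the least gain on the number of modes.

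Several ideas below come from other fields. The exponent $r^2/N$ is the scale of the Erd\H{o}s--Tur\'an inequality \cite{ET} for a polynomial of degree $N$ with $r$ displaced zeros. It also appears in the stability barrier of \cite{AHS} for reconstruction from Fourier samples. Extremal distributions of zeros that consist of a point mass, a gap and a density occur in the work of Amoroso and Mignotte \cite{AM} and of Shu and Wang \cite{SW}. Multiple eigenvalues are known to be typical in optimal stabilization \cite{BLO}. Discretization of a potential by quantiles is standard in weighted approximation \cite{Tot}, and the integral operator in \eqref{sine} below is that of Slepian and Pollak \cite{SP}.

\subsection{Methodology}
The argument has three steps.\\
\textbf{\textit{Step i.}} The Fourier coefficients of $\xi$ are, up to a constant factor, residues of a rational function $F$ whose zeros give the closed-loop eigenvalues. Replacing these eigenvalues by their real parts does not increase any coefficient, so only real spectra matter.\\
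\textbf{\textit{Step ii.}} For the lower bounds we prove a Harnack inequality for superharmonic functions whose mass avoids an interval. It shows that a spectral gap forces $F$ to be small far beyond the gap. Since $F(\infty)=1$ and all poles have modulus at most $N$, the residues must then be large.\\
\textbf{\textit{Step iii.}} For the upper bounds we discretize the case of equality in step (ii). When $N\gg r$, the resulting controllers gather a number of order $r$ of eigenvalues at $-\gamma$ and \emph{slow down} many of the faster modes. In contrast, the target model of \cite{KOY} speeds up all $N$ modes.

\subsection{Main results}
In the asymptotic statements $r\to\infty$ and $N$ depends on $r$. Let $\beta_0=1.1996\ldots$ be the positive root of $\beta\tanh\beta=1$, and set
\[
c_*=\frac\pi2\left(\sinh^2\beta_0-1\right)=2.005\ldots .
\]
We begin with a number of modes comparable to the minimum. For $1<A<B$, the function $w(x)=\sqrt{(A-x)/(B-x)}$ maps $\sph\setminus[A,B]$ onto $\HH$. The Green function of this domain is
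\[
h(x,x')=\log\left|\frac{w(x)+\overline{w(x')}}{w(x)-w(x')}\right|,
\]
extended by zero for $x'\in[A,B]$. For $n\ge1$ define
\begin{gather*}
J_n(A,B)=\int_0^n\left(\frac{h(\infty,1)}{h(0,1)}\,h(0,y^2)-h(\infty,y^2)\right)dy,\\
\Phi(n)=\max\Big\{2n(1-\log n),\ \sup_{1<A<B}J_n(A,B)\Big\}.
\end{gather*}

\begin{thm}\label{thm_few}
If $N/r\to n\in[1,\infty)$, then $r^{-1}\log G(N,r)\to\Phi(n)$. The function $\Phi$ is positive and nonincreasing, it equals $2n(1-\log n)$ for $1\le n\le2$, and $n\Phi(n)\to c_*$ as $n\to\infty$.
\end{thm}

Next we treat the intermediate range.

\begin{thm}\label{thm_mid}
If $N/r\to\infty$ and $N/r^2\to0$, then
\[
G(N,r)=r\exp\left((c_*+o(1))\frac{r^2}{N}\right).
\]
\end{thm}

In the range used in \cite{KOY} we find the asymptotics of the gain itself. For $\tau>0$ let $\varphi_\tau\in L^2(-\tau,\tau)$ solve
\begin{equation}\label{sine}
\varphi_\tau(t)-\int_{-\tau}^\tau\frac{\sin(t-t')}{\pi(t-t')}\,\varphi_\tau(t')\,dt'=1,\quad|t|<\tau,
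\qquad\text{and put}\quad \cP(\tau)=\int_0^\tau\varphi_\tau(t)\,dt .
\end{equation}

\begin{thm}\label{thm_many}
If $c_*r^2/N\to\tau\in(0,\infty)$, then $G(N,r)^2/N\to\cP(\tau)\in(0,\infty)$.
\end{thm}

These theorems answer Problem \ref{prob1} for $N=O(r^2)$. For Problem \ref{prob2} they give the following.

\begin{cor}\label{cor_modes}
\begin{itemize}
\item[(i)] If $M/r\to\infty$ and $\log M=o(r)$, then $N_*(r,M)\sim c_*r^2/\log(M/r)$.
\item[(ii)] If $M^2=kc_*r^2$ with $k>1$ fixed, then $N_*(r,M)\sim c_*r^2/\tau_k$, where $\tau_k$ is the unique positive solution of $\cP(\tau)=k\tau$.
\item[(iii)] $G(N,r)=O(r)$ if and only if $\liminf N/r^2>0$.
\end{itemize}
\end{cor}

The backstepping controller does not profit from its additional modes.

\begin{prop}\label{prop_back}
Suppose that $N/r\to\infty$ and that the controller of \cite{KOY}, for a pair $(\mu,N)$ admissible in the sense of that paper, has rate $\gamma$. Then its gain is at least $e^{(\pi-o(1))r}$.
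\end{prop}

For example, take $N\sim r^2/2$, the fewest modes that the rapid stabilization theorem of \cite{KOY} allows. Theorem \ref{thm_many} lowers the gain from at least $e^{(\pi-o(1))r}$ to $(1+o(1))\,r\sqrt{\cP(2c_*)/2}$, and shows that it cannot be lowered further.

Finally, the cubic term does not change the problem. Mild solutions are defined in Section \ref{sec_nonlin}.

\begin{prop}\label{prop_nonlin}
Let $\kappa=\pm1$ and $\gamma>0$. A kernel \eqref{feedback} has rate $\gamma$ if and only if, for all sufficiently small $u_0\in L^2(0,L)$, the mild solution of \eqref{plant}--\eqref{feedback} is global and satisfies \eqref{decay} with a constant independent of $u_0$. Hence the results above also hold for local stabilization of the nonlinear plant.
\end{prop}

\begin{rem}
A small gain does not give a small constant in \eqref{decay}. The product of the two is always exponentially large in $r$; see Remark \ref{rem_over}. We make no claim about the size of the domain of attraction in Proposition \ref{prop_nonlin}.
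\end{rem}

\subsection{Orientation}
Section \ref{sec_red} reduces Problem \ref{prob1} to an extremal problem, proves Proposition \ref{prop_back}, and solves a limit problem. The lower bounds in Theorems \ref{thm_few}--\ref{thm_many} are proved in Section \ref{sec_low} and the upper bounds in Section \ref{sec_up}. Section \ref{sec_nonlin} treats the nonlinear plant, and Section \ref{sec_modes} proves Corollary \ref{cor_modes}.

\section{Feedback kernel: spectrum and gain}\label{sec_red}
\subsection{Reduction to real spectra}
Let $\kappa=0$. Multiply $u$ by $e^{-\alpha t}$, put $x=L(1-y/\pi)$, and take $\nu\lambda_1t$ as the new time. The closed loop becomes
\[
u_t=u_{yy}\ \text{ on }(0,\pi),\qquad u(\pi,t)=0,\qquad u(0,t)=g(t)=\int_0^\pi\zeta u\,dy,\qquad \zeta(y)=\sum_{j=1}^Nz_j\sin jy,
\]
where $\zeta=(L/\pi)\xi$. The gain is $\|\zeta\|=(\frac\pi2\sum z_j^2)^{1/2}$, and the required rate is $r^2$. The coefficients $u_j=\int_0^\pi u\sin jy\,dy$ of the weak solution satisfy
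\begin{equation}\label{modes}
u_j'=-j^2u_j+jg,\qquad g=\sum_{k=1}^Nz_ku_k .
\end{equation}
The first $N$ equations form a closed system. Denote its eigenvalues by $-\omega_1^2,\dots,-\omega_N^2$. The determinant formula for a rank one perturbation gives
\begin{equation}\label{Fdef}
F(p):=\prod_{k=1}^N\frac{p^2+\omega_k^2}{p^2+k^2}=1-\sum_{j=1}^N\frac{jz_j}{p^2+j^2}.
\end{equation}
Conversely, any real numbers $\omega_k$ determine real $z_j$ through \eqref{Fdef}. Taking residues, we get
\begin{equation}\label{residue}
|z_j|=2\,\big|\operatorname{Res}_{p=ij}F\big|=\frac{2j}{(N-j)!\,(N+j)!}\prod_{k=1}^N|j^2-\omega_k^2| .
\end{equation}

\begin{defn}
The function $F$ is \emph{feasible} if all $\omega_k$ are real and lie in $[r,\max\{r,N\}]$. Its gain is $G_F=(\frac\pi2\sum z_j^2)^{1/2}$.
\end{defn}

\begin{lem}\label{reduction}
$G(N,r)$ is the minimum of $G_F$ over all feasible $F$.
\end{lem}
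\begin{proof}
If $\xi$ has rate $\gamma$, then $\re\omega_k^2\ge r^2$ for all $k$. Replace $\omega_k^2$ by the smaller of $\re\omega_k^2$ and $\max\{r^2,N^2\}$. The new function is feasible, and no factor in \eqref{residue} has increased.

Conversely, let $F$ be feasible and replace each $\omega_k$ by $\omega_k+\epsilon$. Then $u_1,\dots,u_N$ and $g$ are bounded by $C_\epsilon e^{-r^2t}\|u_0\|$. If $j>N$, then $j>r$, and \eqref{modes} gives
\[
|u_j(t)|\le e^{-r^2t}\Big(|u_j(0)|+\frac{C_\epsilon j}{j^2-r^2}\|u_0\|\Big).
\]
Summing the squares yields \eqref{decay}. The gain tends to $G_F$ as $\epsilon\to0$.
\end{proof}

We record a consequence of \eqref{Fdef} and the Cauchy--Schwarz inequality:
\begin{equation}\label{trivial}
|F(p)-1|\le\frac{C\sqrt N\,G_F}{\dist(p,[-iN,iN])}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop_back}]
By \cite[Section 2]{KOY}, the closed loop is similar to the target model. Hence $\omega_k^2=k^2+\hat\mu$ with $\hat\mu=\mu/(\nu\lambda_1)$, and the rate $\gamma$ forces $\hat\mu\ge r^2-1$. By \eqref{Fdef},
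\[
|z_1|=\hat\mu\prod_{k=2}^N\Big(1+\frac{\hat\mu}{k^2-1}\Big)\ge\prod_{k=2}^N\Big(1+\frac{r^2-1}{k^2}\Big).
\]
Fatou's lemma gives $\liminf r^{-1}\log|z_1|\ge\int_0^\infty\log(1+y^{-2})\,dy=\pi$.
\end{proof}

\begin{rem}\label{rem_over}
Let $\xi$ have rate $\gamma$, and take $u_0=\sin y$ and $m=\lfloor r/2\rfloor$. By \eqref{modes}, the function $x\mapsto\int_0^\infty e^{xt}g(t)\,dt$ equals $-\pi/2$ at $x=1$ and vanishes at $2^2,\dots,m^2$. Its divided difference at these $m$ points has modulus at least $m^{-2m}$. By \eqref{decay}, the same modulus is at most $C\,C_\xi\|\zeta\|(3r^2/4)^{-m}$. Thus $C_\xi\|\zeta\|\gtrsim3^{r/2}$.
\end{rem}

\subsection{A limit problem}
The continuous version of \eqref{Fdef} is
\[
f_z(p)=1-\int_0^1\frac{\omega z(\omega)}{p^2+\omega^2}\,d\omega,\qquad z\in L^2(0,1),\quad p\in\sph\setminus[-i,i].
\]
Let $\mathcal A_\tau$ be the set of complex valued $z\in L^2(0,1)$ such that $f_z(p)=O(e^{-\tau'/p})$ as $p\downarrow0$, for every $\tau'<\tau$.

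\begin{lem}\label{limit}
The minimum of $\frac\pi2\|z\|^2$ over $\mathcal A_\tau$ is $\cP(\tau)>0$. It is attained at a real $z$ for which $f_z$ has no zeros in $\sph\setminus[-i,i]$. For this $z$, the function $e^{\tau/p}f_z(p)$ is bounded in $\HH$, apart from at most logarithmic growth at $p=\pm i$.
\end{lem}
\begin{proof}
Put $\psi(t)=\int_1^\infty v^{-1}z(1/v)\cos vt\,dv$. By Plancherel's theorem, $z\mapsto\psi$ is a bijection onto the even functions in $L^2(\mathbb R)$ with $\hat\psi=0$ on $(-1,1)$, and
\begin{equation}\label{laplace}
\int_0^\infty|\psi|^2dt=\frac\pi2\|z\|^2,\qquad f_z(1/s)=s\int_0^\infty(1-\psi(t))e^{-st}dt,\quad s\in\HH .
\end{equation}
If $\psi=1$ on $(0,\tau)$, then clearly $z\in\mathcal A_\tau$. Conversely, let $z\in\mathcal A_\tau$ and $0<\tau'<\tau$. The function $\int_0^{\tau'}(1-\psi(t))e^{s(\tau'-t)}dt$ is entire of exponential type. It is bounded on the positive axis and on the closed left half-plane, and it tends to zero as $s\to-\infty$. By the Phragm\'en--Lindel\"of and Liouville theorems it vanishes. Hence $z\in\mathcal A_\tau$ if and only if $\psi=1$ a.e.\ on $(-\tau,\tau)$.

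Let $K$ be convolution with $\sin t/(\pi t)$. This is the orthogonal projection onto the frequencies $[-1,1]$. Its compression to $L^2(-\tau,\tau)$ is compact, and has norm less than one because a nonzero band-limited function cannot have compact support. So \eqref{sine} has a unique solution, which is real and even. Extend it by zero and put $\psi_*=\varphi_\tau-K\varphi_\tau$. Then $\psi_*$ satisfies both constraints. For every $\psi$ that satisfies them,
\[
(\psi,\psi_*)=(\psi,\varphi_\tau)=2\cP(\tau).
\]
Therefore $\psi_*$ has the least norm, and $\int_0^\infty\psi_*^2\,dt=\cP(\tau)$. Let $z$ correspond to $\psi_*$. Since $\psi_*=-K\varphi_\tau$ on $(\tau,\infty)$, formula \eqref{laplace} gives
\[
e^{\tau s}f_z(1/s)=1+\frac{s}{2\pi}\int_{-1}^1\frac{\hat\varphi_\tau(v)e^{iv\tau}}{s-iv}\,dv .
\]
The density in this Cauchy integral is smooth, which proves the statement about growth.

Suppose that $f_z(p_0)=0$ with $x_0=-p_0^2\notin[0,1]$. Let $x_1$ be the point of $[0,1]$ nearest to $x_0$. Writing $f_z(p)=f_z(p)-f_z(p_0)$, we find
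\[
\frac{p^2+x_1}{p^2+x_0}f_z(p)=f_{\tilde z}(p),\qquad\tilde z(\omega)=\frac{\omega^2-x_1}{\omega^2-x_0}\,z(\omega).
\]
Thus $\tilde z\in\mathcal A_\tau$ and $\|\tilde z\|<\|z\|$, a contradiction.
\end{proof}

\section{Linear theory: lower bounds}\label{sec_low}
\subsection{A Harnack inequality with a gap}
\begin{lem}\label{harnack}
Let $0<w_1<w_2\le w_3$. Let $Y\ge0$ be superharmonic in $\HH$, with Riesz measure supported in $(0,w_1]\cup[w_3,\infty)$. Then
\[
Y(w_3)\ge\frac{\artanh(w_1/w_3)}{\artanh(w_1/w_2)}\,Y(w_2).
\]
\end{lem}
\begin{proof}
By the Riesz decomposition theorem, $Y$ is a nonnegative harmonic function plus an integral of the functions $\log|(w+w')/(w-w')|$ against the Riesz measure. We compare the values of each term at $w_3$ and at $w_2$.

For $w'\le w_1$ their ratio is $\artanh(w'/w_3)/\artanh(w'/w_2)$. The function $\log\artanh e^t$ is convex, as it is the logarithm of a sum of exponentials with positive coefficients. Hence this ratio is nonincreasing in $w'$, and it tends to $w_2/w_3\le1$ as $w'\to0$. For the harmonic term the ratio is at least $w_2/w_3$, by Harnack's inequality. For $w'\ge w_3$ it is at least one. So the least ratio occurs at $w'=w_1$.
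\end{proof}

\begin{prop}\label{small}
Let $F$ be feasible with $\log(1+G_F)=o(r)$, and let $p>0$ satisfy $p/r\to\infty$. Then
\[
|F(p)|\le\Big(1+\frac{CG_F}{\sqrt p}\Big)\exp\Big(-(c_*-o(1))\frac{r^2}{p}\Big).
\]
\end{prop}
\begin{proof}
\emph{Step 1: An estimate with a logarithmic loss.} By \eqref{Fdef},
\[
D(q):=F(q)\frac{\sinh\pi q}{q}=\frac{\sinh\pi q}q-\int_0^\pi\zeta(y)\frac{\sinh q(\pi-y)}q\,dy .
\]
So $D$ is even and entire, and $|D(q)|\le C_Fe^{\pi|\re q|}$ with $C_F=\pi(1+\sqrt\pi\,G_F)$. Its zeros are imaginary and have modulus at least $r$.

Let $a=\cosh\beta_0$ and $b=\sinh\beta_0$. Then $\artanh(b/a)=\beta_0=a/b$ and $c_*=\pi(b^2-a^2/2)$. We regard $D$ as a holomorphic function of $w=\sqrt{q^2+a^2r^2}\in\HH$. Its zeros then lie in $(0,br]$. Since $|\re q|\le\re w$, the function
\[
Y(w)=\pi\re w+\log C_F-\log|D|
\]
is nonnegative and superharmonic. At $q=0$ we have $Y(ar)\ge\pi ar$. For real $w\ge ar$, Lemma \ref{harnack} gives
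\[
Y(w)\ge\frac{\artanh(br/w)}{\beta_0}\,\pi ar\ge\frac{\pi b^2r^2}{w}.
\]
For $q>0$ we have $w-q\le a^2r^2/(2q)$ and $1/w\ge1/q-a^2r^2/(2q^3)$. Therefore
\begin{equation}\label{step1}
\log|F(q)|\le\log(C\,C_F\,q)-\frac{c_*r^2}q+\frac{Cr^4}{q^3},\qquad q\ge1 .
\end{equation}

\emph{Step 2: Removing the loss.} The function $\log|F|$ is bounded and harmonic on $\re q\ge1$. Let $H\ge0$ be the Poisson integral, in this half-plane, of the boundary values of $\log(1+|F-1|)$. Then $W=H-\log|F|$ is nonnegative and harmonic.

Now $1-F$ is the Laplace transform of the periodic function $\zeta$. By Plancherel's theorem, $\int|F(1+i\omega)-1|^2d\omega\le CG_F^2$. Jensen's inequality then gives $H(p)\le\log(1+CG_F/\sqrt p)$. Fix $R>1$. By Harnack's inequality and \eqref{step1},
\[
(p-1)W(p)\ge(Rr-1)W(Rr)\ge-(Rr-1)\log|F(Rr)|\ge\big(c_*-CR^{-2}-o(1)\big)r^2 .
\]
Since $R$ is arbitrary and $\log|F|=H-W$, the proposition follows.
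\end{proof}

In the rest of this section $F$ is a feasible function with $G_F=G:=G(N,r)$. In each case we pass to a subsequence along which the lower limit in question is attained. We may assume that this limit is finite.

\subsection{Lower bound in Theorem \ref{thm_many}}
The step functions $\omega\mapsto z_{\lceil N\omega\rceil}$ have squared norm $2G^2/(\pi N)$ in $L^2(0,1)$. Along a subsequence they converge weakly to some $z$, and $\frac\pi2\|z\|^2\le\lim G^2/N$. By \eqref{Fdef}, $F(Np)\to f_z(p)$ for each $p>0$. Proposition \ref{small} shows that $f_z(p)=O(p^{-1/2}e^{-\tau/p})$ as $p\downarrow0$. So $z\in\mathcal A_\tau$, and Lemma \ref{limit} gives $\liminf G^2/N\ge\cP(\tau)$.

\subsection{Lower bound in Theorem \ref{thm_mid}}
Put $\tau=c_*r^2/N$, so that $\tau\to\infty$ and $\tau=o(r)$. Let $\tau^{-1}\log(1+G/\sqrt N)\to\ell$. Then $\log(1+G)=o(r)$. The functions $\tau^{-1}\log|F(Np)|$ are even and harmonic in $\sph\setminus[-i,i]$, and vanish at $\infty$. By \eqref{trivial}, they are at most $\ell+o(1)$ on compact subsets. By Harnack's theorem, a subsequence converges to an even harmonic function $v\le\ell$ with $v(\infty)=0$. Proposition \ref{small} gives $\ell-v(p)\ge1/p$ for $p>0$.

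The variable $s=\sqrt{1+p^{-2}}$ maps $p^2\in\sph\setminus[-1,0]$ conformally onto $\HH$, and sends $\infty$ to $1$. Harnack's inequality for $\ell-v$ in this variable yields
\[
\ell=\ell-v(\infty)\ge\frac{\ell-v(p)}{\sqrt{1+p^{-2}}}\ge\frac1{\sqrt{1+p^2}},\qquad p>0 .
\]
Hence $\ell\ge1$. Since $\log(r/\sqrt N)=o(\tau)$, we obtain $\log(G/r)\ge(1-o(1))\tau$.

\subsection{Lower bound in Theorem \ref{thm_few}}\label{low_few}
Let $\mathcal M$ be the set of positive measures of mass $n$ on $[1,n^2]$. For $\sigma\in\mathcal M$ put
\[
V_\sigma(x)=\int\log|x-x'|\,d\sigma(x')-U(x),\qquad U(x)=\int_0^n\log|x-y^2|\,dy .
\]
We have $G\ge G(\lceil r^2\rceil,r)\to\infty$ by the lower bound in Theorem \ref{thm_many}. Let $r^{-1}\log G\to\ell$. Along a subsequence, $r^{-1}\sum_k\delta_{\omega_k^2/r^2}$ converges weakly to some $\sigma\in\mathcal M$. For $p\in\HH$, \eqref{trivial} gives
\[
V_\sigma(-p^2)=\lim r^{-1}\log|F(rp)|\le\ell .
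\]
Since $V_\sigma(x)=\lim_{\epsilon\to0}V_\sigma(x+i\epsilon)$ for real $x$, we have $V_\sigma\le\ell$ everywhere. In particular,
\[
\ell\ge V_\sigma(0)\ge-U(0)=2n(1-\log n).
\]
Now fix $1<A<B$ and consider
\begin{equation}\label{Ydef}
Y(x)=\ell-V_\sigma(x)+\int_0^nh(x,y^2)\,dy .
\end{equation}
This function is nonnegative and superharmonic in $\sph\setminus[A,B]$, and its Riesz measure is the restriction of $\sigma$. The map $w$ sends $[1,A)$ to $(0,w(1)]$ and $(B,\infty)$ to $(1,\infty)$, and $w(1)<w(0)<w(\infty)=1$. Lemma \ref{harnack} therefore gives
\begin{equation}\label{chain}
\ell+\int_0^nh(\infty,y^2)\,dy=Y(\infty)\ge\frac{h(\infty,1)}{h(0,1)}\,Y(0)\ge\frac{h(\infty,1)}{h(0,1)}\int_0^nh(0,y^2)\,dy .
\end{equation}
Thus $\ell\ge J_n(A,B)$, and so $\ell\ge\Phi(n)$.

\section{Linear theory: construction of controllers}\label{sec_up}
We first treat $N\gg r$. The zeros $\omega_k$ will be the quantiles of a counting function built from two profiles. A function $\vartheta$ governs the scale $r$, and a function $\chi$ governs the scale $N$.

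\subsection{The profiles}
\begin{lem}\label{profile}
For every $c>c_*$ there are numbers $1<y_1<y_2$ and a function $\vartheta$ on $[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] The function $y+\vartheta(y)$ is nondecreasing and right continuous. It vanishes on $[0,1)$ and is positive on $[1,\infty)$. On $[y_1,\infty)$ it is $C^1$, with a positive nondecreasing derivative.
\item[(b)] For large $y$, $\pi\vartheta(y)=c/y+O(y^{-3})$ is a convergent power series in $1/y$.
\item[(c)] $\re\cH\vartheta$ extends to a continuous function $\overline\HH\to[-\infty,\infty)$. It is nonpositive on the imaginary axis and negative on $[0,iy_2]$.
\end{itemize}
\end{lem}
\begin{proof}
For $\beta\ge\beta_0$ let $a=\cosh\beta$, $b=\sinh\beta$, $w=\sqrt{p^2+a^2}$, and
\[
\Psi_\beta(p)=w-p-\frac b2\log\frac{w+b}{w-b},\qquad p\in\HH .
\]
This function is bounded except for logarithmic singularities at $\pm i$. Near infinity it is an odd power series in $1/p$ with leading term $-(b^2-1)/(2p)$. So it belongs to $H^2(\HH)$, and $\pi\Psi_\beta=\cH\vartheta_\beta$ with $\vartheta_\beta(y)=\im\Psi_\beta(iy)$. Explicitly,
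\[
y+\vartheta_\beta(y)=\begin{cases}0,&0\le y<1,\\ \pi b/2,&1\le y\le a,\\ v+b\arctan(b/v),&y>a,\ v=\sqrt{y^2-a^2}.\end{cases}
\]
For $y>a$ the derivative is $y\sqrt{y^2-a^2}/(y^2-1)$. It increases from $0$ to $1$, because $a^2>2$.

We now examine $\re\Psi_\beta(iy)$. It vanishes for $y\ge a$. For $1<y<a$ it equals $w-b\artanh(w/b)<0$. For $0\le y<1$ it equals $w-b\artanh(b/w)\le a-b\beta$. The last number is zero if $\beta=\beta_0$ and negative if $\beta>\beta_0$.

Choose $\beta>\beta_0$ with $\frac\pi2(\sinh^2\beta-1)=2c-c_*$. The function $\vartheta=\frac12(\vartheta_{\beta_0}+\vartheta_\beta)$ has all the stated properties whenever $\cosh\beta_0<y_1<y_2<\cosh\beta$.
\end{proof}

Let $\mathcal X$ be the set of real, even, continuous functions $\chi$ that vanish outside $(-1,1)$ and for which $(\chi(\omega)-1)/\omega$ extends to a H\"older continuous function of order $1/2$ on $\mathbb R$. Let $\mathcal X_0\subset\mathcal X$ consist of the smooth ones that equal $1$ near $0$ and vanish near $\pm1$. For $\chi\in\mathcal X$ put
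\[
\Lambda_\chi=\frac1\pi\,\cH\Big[\frac{\chi(\omega)-1}\omega\Big].
\]
This function is bounded and continuous on $\overline\HH$.

\begin{lem}\label{dense}
For each $\chi\in\mathcal X$ there are $\chi_\delta\in\mathcal X_0$ such that $\chi_\delta\to\chi$ and $\Lambda_{\chi_\delta}\to\Lambda_\chi$ uniformly as $\delta\to0$.
\end{lem}
\begin{proof}
Let $\phi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
\chi_\delta(\omega)=\chi(\omega)-\chi(\omega)\,\phi((1-|\omega|)/\delta)+(1-\chi(\omega))\,\phi(|\omega|/\delta).
\]
The function $\chi$ vanishes at $\pm1$, and the odd function $(\chi-1)/\omega$ vanishes at $0$. Hence $(\chi_\delta-\chi)/\omega$ is bounded in $C^{1/2}$, is $O(\sqrt\delta)$, and is supported in $[-1,1]$. It therefore tends to zero in $C^{1/4}$, and Privalov's estimate applies.
\end{proof}

\subsection{Discretization}
\begin{prop}\label{discrete}
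Fix $c>c_*$ and $\chi\in\mathcal X_0$, and take $\vartheta,y_1,y_2$ from Lemma \ref{profile}. Let $N/r\to\infty$ and $N=O(r^2)$, and put
\[
\tau_c=\frac{cr^2}N,\qquad\theta(\omega)=r\,\vartheta(\omega/r)\,\chi(\omega/N).
\]
For large $r$ there is a feasible $F$ such that $|z_j|\le1$ for $j\le y_2r$ and, uniformly for $y_2r<j\le N$,
\begin{equation}\label{zbound}
|z_j|\le\frac2\pi\,|\sin\pi\theta(j)|\exp\Big(\tau_c\re\Lambda_\chi(ij/N)+o(\tau_c)+\frac{Cr}j\Big).
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: Choice of the zeros.} Put $\eta(\omega)=\omega+\theta(\omega)$. Where $\chi(\omega/N)=1$, this is a dilate of the function in Lemma \ref{profile}(a). Elsewhere $\omega\gtrsim N$, and (b) gives $|\theta^{(k)}|\lesssim r^2N^{-1-k}$ for $k=0,1,2$. So, for large $r$, the function $\eta$ is nondecreasing, vanishes on $[0,r)$, and equals $\omega$ on $[N,\infty)$. Moreover $\sup|\theta|+\Var\theta\lesssim r$, and
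\begin{equation}\label{eta}
\eta(\omega)\asymp\omega,\qquad\eta'(\omega)\asymp1,\qquad\Var_{[\omega,\infty)}\eta'\lesssim r^2/\omega^2\qquad\text{for }\omega\ge y_1r .
\end{equation}
Let $\Omega(s)=\min\{\omega\ge0:\eta(\omega)\ge s\}$ for $s\ge0$, and extend $\Omega$ as an odd function. Then $r\le\Omega(s)\le N$ for $0<s\le N$, and $\Omega(s)=s$ for $s\ge N$. We take $\omega_k=\Omega(k)$, which defines a feasible $F$.

\emph{Step 2: The continuous potential.} For $s>0$,
\[
\log\frac{p^2+\Omega(s)^2}{p^2+s^2}=\cH\big[\mathbf 1_{\eta(\omega)\ge s}-\mathbf 1_{\omega\ge s}\big](p).
\]
Summing over $s=1,\dots,N$, and integrating over $0<s<N$, we get
\begin{equation}\label{two}
\log F=\cH\big[\lfloor\eta(\omega)\rfloor-\lfloor\omega\rfloor\big],\qquad\int_0^N\log\frac{p^2+\Omega(s)^2}{p^2+s^2}\,ds=\cH\theta(p).
\end{equation}
On the support of $1-\chi$, property (b) shows that $\pi r\vartheta(N\omega/r)-\tau_c/\omega$ and its derivative are $O(\tau_cr^2N^{-2}\omega^{-3})$. By Privalov's estimate,
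\begin{equation}\label{potential}
\cH\theta(p)=r\,\cH\vartheta(p/r)+\tau_c\Lambda_\chi(p/N)+o(\tau_c)\qquad\text{uniformly in }\HH .
\end{equation}

\emph{Step 3: The modes $j\le y_2r$.} All zeros of $F$ are imaginary. Comparing the factors of $F$ at $ij$ and at $1+ij$, we find
\[
|\operatorname{Res}_{p=ij}F|\le|F(1+ij)|\prod_{l\ge1}(1+l^{-2}).
\]
The function $\lfloor\eta\rfloor-\lfloor\omega\rfloor-\theta$ is bounded by $1$ and vanishes for $\omega\ge N$. So \eqref{two} gives $\log|F(1+ij)|\le\re\cH\theta(1+ij)+C\log N$. By \eqref{potential} and (c), the right side is at most $-\delta r+O(\tau_c+\log N)$ with a fixed $\delta>0$. Since $\tau_c+\log N=o(r)$, we get $|z_j|\le1$ for large $r$.

\emph{Step 4: The modes $y_2r<j\le N$.} Put $t=\eta(j)$, so that $\Omega(t)=j$ and $t\asymp j$. Define
\[
\phi(s)=\log\frac{\Omega(t)-\Omega(s)}{t-s},\qquad\phi(t)=\log\Omega'(t).
\]
Formula \eqref{residue} remains true if $N$ is replaced by any integer $m\ge N$, with $\omega_k=k$ for $k>N$. Since $e^{\phi(0)}=j/t$, it reads
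\[
|z_j|=\frac{2\,m!^2}{(m-j)!\,(m+j)!}\cdot t\prod_{k=1}^m\Big|1-\frac{t^2}{k^2}\Big|\cdot\exp\sum_{|k|\le m}\phi(k).
\]
As $m\to\infty$, the first factor tends to $2$ and the second to $|\sin\pi t|/\pi=|\sin\pi\theta(j)|/\pi$. The sum differs by at most $\Var\phi$ from
\[
\int_{|s|\le m+1/2}\phi(s)\,ds=\int_0^{m+1/2}\log\left|\frac{j^2-\Omega(s)^2}{t^2-s^2}\right|ds .
\]
We have $\int_0^\infty\log|1-x^2/s^2|\,ds=0$ for real $x$. So, in the limit, $t$ may be replaced by $j$ in the denominator, and by \eqref{two} the integral tends to $\re\cH\theta(ij)$. In view of \eqref{potential} and (c), the bound \eqref{zbound} will follow from
\begin{equation}\label{var}
\Var\phi\lesssim r/j .
\end{equation}

The ratio $\eta(y_1r)/\eta(y_2r)$ is a constant less than one. We can thus fix $\delta_1>0$ such that the interval $I=[(1-\delta_1)t,(1+\delta_1)t]$ lies in $[\eta(y_1r),\infty)$ for all $j>y_2r$. By \eqref{eta}, $\Omega'\asymp1$ on $I$ and $\Var_I\Omega'\lesssim r^2/j^2$. For $s\in I$ we have $e^{\phi(s)}=\int_0^1\Omega'(t+v(s-t))\,dv$. Hence $e^\phi\asymp1$ on $I$ and $\Var_Ie^\phi\lesssim r^2/j^2$.

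Outside $I$ we write
\[
e^{\phi(s)}=1+\frac{d(t)-d(s)}{t-s},\qquad d(s)=\Omega(s)-s .
\]
As $s$ increases, $-d(s)$ runs in order through values of $\theta$, with the jumps filled in. Therefore $\sup|d|+\Var d\lesssim r$, and the variation of $e^\phi$ outside $I$ is $O(r/t)$. Also $|\Omega(t)-\Omega(s)|\gtrsim t\gtrsim r$ there, while $|t-s|\le|\Omega(t)-\Omega(s)|+Cr$. So $e^\phi\gtrsim1$ on all of $\mathbb R$, and \eqref{var} follows.
\end{proof}

\subsection{Upper bound in Theorem \ref{thm_mid}}
Let $\chi(\omega)=\sqrt{1-\omega^2}$ on $[-1,1]$, extended by zero. Then $\chi\in\mathcal X$, and comparison of imaginary parts gives
\begin{equation}\label{semicircle}
\Lambda_\chi(p)=1+p^{-1}-\sqrt{1+p^{-2}} .
\end{equation}
In particular $\re\Lambda_\chi=1$ on $[0,i]$. Given $\epsilon>0$, Lemma \ref{dense} provides $\chi_\delta\in\mathcal X_0$ with $\re\Lambda_{\chi_\delta}\le1+\epsilon$ on $[0,i]$. Proposition \ref{discrete} then yields
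\[
G(N,r)\le C\sqrt N\exp\big((1+\epsilon+o(1))\,cr^2/N\big).
\]
Here $\sqrt N\le r$, and $\epsilon>0$ and $c>c_*$ are arbitrary. This completes the proof of Theorem \ref{thm_mid}.

\subsection{Upper bound in Theorem \ref{thm_many}}
Let $\chi\in\mathcal X_0$ and $c>c_*$. In Proposition \ref{discrete} we now have $\tau_c\to\tau c/c_*$, so the $z_j$ are uniformly bounded. If $j/N\to\omega\in(0,1]$, then $r/j\to0$ and $\pi\theta(j)\to(\tau c/c_*)\chi(\omega)/\omega$. We apply dominated convergence to the bound for $\frac\pi{2N}\sum z_j^2$ given by \eqref{zbound}, and then let $c\downarrow c_*$. This gives
\begin{equation}\label{limsup}
\limsup\frac{G(N,r)^2}N\le\frac2\pi\int_0^1\sin^2\Big(\frac{\tau\chi(\omega)}\omega\Big)e^{2\tau\re\Lambda_\chi(i\omega)}d\omega=\frac2\pi\int_0^1\big(\im f^\chi(i\omega)\big)^2d\omega,
\end{equation}
where $f^\chi(p)=\exp(\tau\Lambda_\chi(p)-\tau/p)$. By Lemma \ref{dense}, \eqref{limsup} holds for all $\chi\in\mathcal X$.

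It remains to approximate the extremal function $f_z$ of Lemma \ref{limit} by functions $f^\chi$. Parametrize $\sph\setminus[-i,i]$ by $p=(q^{-1}-q)/2$, $|q|<1$, and write
\[
f_z(p)=\exp\big(\tau-\tau\sqrt{1+p^{-2}}\big)\,E(q).
\]
By Lemma \ref{limit}, $E$ is holomorphic, even and without zeros in the unit disc. It is real on the real axis, and $E(0)=1$. Hence $\log E(q)=\sum_{k\ge1}a_kq^{2k}$ with real $a_k$. The function \eqref{semicircle} is bounded in $\HH$, so the same lemma shows that $E$ is bounded apart from at most logarithmic growth at $q=\pm i$. Thus $E$ is in the Hardy space $H^2$ of the disc.

For $0<\rho<1$ put $f_\rho(p)=\exp(\tau-\tau\sqrt{1+p^{-2}})\,E(\rho q)$. The point $p=i\omega$ on the right side of the slit corresponds to $q=e^{-i\arcsin\omega}$. Therefore $\im\log f_\rho(i\omega)=\tau\chi_\rho(\omega)/\omega$, where
\[
\chi_\rho(\omega)=\sqrt{1-\omega^2}-\frac\omega\tau\sum_{k\ge1}a_k\rho^{2k}\sin(2k\arcsin\omega)\quad\text{for }|\omega|\le1,
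\]
and $\chi_\rho(\omega)=0$ for $|\omega|>1$. Clearly $\chi_\rho\in\mathcal X$. The function $\log f_\rho+\tau/p$ is bounded in $\HH$ and is $O(1/p)$ at infinity. It is thus determined by its imaginary part, and equals $\tau\Lambda_{\chi_\rho}$. In other words, $f_\rho=f^{\chi_\rho}$.

As $\rho\uparrow1$, $E(\rho\,\cdot)\to E$ in $L^2$ of the unit circle. The exponential factor has modulus $e^\tau$ on the slit, so $f_\rho(i\,\cdot)\to f_z(i\,\cdot)$ in $L^2(0,1)$. Finally, $\im f_z(i\omega)=\frac\pi2z(\omega)$. The right side of \eqref{limsup} therefore tends to $\frac\pi2\|z\|^2=\cP(\tau)$. This completes the proof of Theorem \ref{thm_many}.

\subsection{Upper bound in Theorem \ref{thm_few}}
We use the notation of Section \ref{low_few}. For $0\le y\le n$,
\begin{equation}\label{Useries}
\begin{split}
U(y^2)&=(n+y)\log(n+y)+(n-y)\log(n-y)-2n\\
&=U(0)+\sum_{k\ge1}\frac{y^{2k}}{k(2k-1)n^{2k-1}} .
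\end{split}
\end{equation}
So $U$ is continuous, strictly increasing and convex on $[0,n^2]$. It follows that $V_\sigma$ decreases strictly from $0$ up to the first point of the support of $\sigma$.

\emph{Step 1: From measures to controllers.} Given $\sigma\in\mathcal M$, choose feasible zeros with $r^{-1}\sum_k\delta_{\omega_k^2/r^2}\to\sigma$ weakly. By \eqref{residue}, \eqref{Useries} and Stirling's formula,
\[
\frac1r\log|z_j|=\frac1r\sum_k\log\Big|\frac{j^2}{r^2}-\frac{\omega_k^2}{r^2}\Big|-U(j^2/r^2)+o(1)
\]
uniformly in $j$. The logarithmic kernel is upper semicontinuous. So, if $j/r\to y$, the upper limit of the right side is at most $V_\sigma(y^2)$. Hence
\[
\limsup r^{-1}\log G(N,r)\le\max_{[0,n^2]}V_\sigma .
\]
It suffices to find $\sigma$ for which this maximum is at most $\Phi(n)$. If $V_{n\delta_1}$ attains its maximum over $[0,n^2]$ at $0$, we take $\sigma=n\delta_1$, since $V_{n\delta_1}(0)=2n(1-\log n)$. In Steps 2 and 3 we assume that it does not. In particular $n>1$.

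\emph{Step 2: A family of measures.} For $0\le m<n$, let $\sigma_m$ be the sum of $m\delta_1$ and the equilibrium measure of mass $n-m$ on $[1,n^2]$ in the convex field $U(x)-m\log(x-1)$. Let $[A_m,B_m]$ be the support of the latter measure, and let $\sigma_n=n\delta_1$. Put $T(\sigma)=\esssup_{[1,n^2]}V_\sigma$. Then $V_{\sigma_m}\le T(\sigma_m)$ on $[1,n^2]$, with equality on $[A_m,B_m]$.

We claim that $\sigma_m$ is the only minimizer of $T$ among the $\sigma\in\mathcal M$ with $\sigma\ge m\delta_1$. This is trivial for $m=n$. Let $m<n$, and suppose that such a $\sigma$ has $T(\sigma)\le T(\sigma_m)$. Then $V_\sigma-V_{\sigma_m}\le0$ a.e.\ on $[A_m,B_m]$. The potential of the arcsine distribution of this interval is constant on it and strictly larger elsewhere. Integrating against that distribution shows that $\sigma-m\delta_1$ is supported in $[A_m,B_m]$, and that $V_\sigma=V_{\sigma_m}$ a.e.\ there. Integrating against the Chebyshev polynomials of the interval, with the arcsine weight, then shows that all moments of $\sigma-\sigma_m$ vanish. This proves the claim.

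The functional $T$ is convex and weakly lower semicontinuous, because it is the supremum of the averages of $V_\sigma$ over subintervals. By the claim, $m\mapsto T(\sigma_m)$ is a finite, convex, lower semicontinuous function on $[0,n]$, so it is continuous. By uniqueness of the minimizer, $m\mapsto\sigma_m$ is weakly continuous. Hence $V_{\sigma_m}(0)-T(\sigma_m)$ is continuous in $m$. It is positive at $m=0$, since $V_{\sigma_0}$ decreases strictly on $[0,A_0]$. It is negative at $m=n$ by assumption. So it vanishes at some $m\in(0,n)$.

\emph{Step 3: Equality in the lower bound.} For this $m$ put $\sigma=\sigma_m$, $[A,B]=[A_m,B_m]$ and $\ell=V_\sigma(0)=\max_{[0,n^2]}V_\sigma$. We have $A>1$, because $V_\sigma(1)=-\infty$. With $Y$ as in \eqref{Ydef}, the function $Y-m\,h(\cdot,1)$ is harmonic in $\sph\setminus[A,B]$ and has zero boundary values. So $Y=m\,h(\cdot,1)$. Both inequalities in \eqref{chain} are then equalities, and $\ell=J_n(A,B)\le\Phi(n)$. We have proved that $r^{-1}\log G(N,r)\to\Phi(n)$.

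\emph{Step 4: Properties of $\Phi$.} If $n\le2$ and $1<x\le n^2$, then \eqref{Useries} gives
\[
V_{n\delta_1}(x)-V_{n\delta_1}(0)\le n\Big(\log(x-1)-\frac x4-\frac{x^2}{96}\Big).
\]
The bracket increases on $(1,4]$ and equals $\log3-7/6<0$ at $x=4$. By Step 1, $\Phi(n)=2n(1-\log n)$ for these $n$.

The function $\Phi$ is nonincreasing because $G$ is nonincreasing in $N$. Given $n_i\to\infty$, choose $r_i\ge n_i^2$ so large that $N_i=\lceil n_ir_i\rceil$ satisfies
\[
\big|r_i^{-1}\log(G(N_i,r_i)/r_i)-\Phi(n_i)\big|\le n_i^{-2}.
\]
Theorem \ref{thm_mid} then gives $n_i\Phi(n_i)\to c_*$. Together with monotonicity, this shows that $\Phi>0$. The proof of Theorem \ref{thm_few} is complete.

\section{Nonlinear theory}\label{sec_nonlin}
We prove Proposition \ref{prop_nonlin} by the usual linearization argument. The kernel $\xi$ is fixed, and constants may depend on it and on $\gamma$. Let $S(t)$ be the linear closed-loop semigroup on $L^2(0,L)$. The function $S(t)u_0$ is the sum of the solution with zero boundary data and the solution with zero initial datum and boundary datum $g$. For $t\le1$ we have $|g(t)|\lesssim\|u_0\|$. The smoothing of the heat semigroup and the maximum principle give
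\[
\|S(t)u_0\|_{L^6}\lesssim t^{-1/6}\|u_0\|,\qquad0<t\le1 .
\]
A mild solution on $[0,T]$ is a function $u\in C([0,T];L^2)$, with $t^{1/6}\|u(t)\|_{L^6}$ bounded, that satisfies
\begin{equation}\label{mild}
u(t)=S(t)u_0-\kappa\int_0^tS(t-s)u(s)^3\,ds .
\end{equation}
We have $\|u^3-v^3\|\lesssim(\|u\|_{L^6}^2+\|v\|_{L^6}^2)\|u-v\|_{L^6}$. On short time intervals this gives uniqueness.

Suppose that $\xi$ has rate $\gamma$, and put $\rho(t)=\min\{t,1\}^{1/6}$. By the semigroup property, $\|S(t)u_0\|_{L^6}\lesssim\rho(t)^{-1}e^{-\gamma t}\|u_0\|$ for all $t>0$. Consider the norm
\[
\|u\|_*=\sup_{t>0}e^{\gamma t}\big(\|u(t)\|+\rho(t)\|u(t)\|_{L^6}\big).
\]
Since
\[
\sup_{t>0}\int_0^t\Big(1+\frac{\rho(t)}{\rho(t-s)}\Big)\rho(s)^{-3}e^{-2\gamma s}ds<\infty,
\]
the right side of \eqref{mild} is a contraction on a ball $\|u\|_*\le C\|u_0\|$ when $\|u_0\|$ is small. This gives a global solution that satisfies \eqref{decay}.

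Conversely, suppose that small solutions satisfy \eqref{decay}. Fix $T$ and $u_0$. The same contraction on $[0,T]$, without the weight $e^{\gamma t}$, shows that the solution with datum $\epsilon u_0$ is $\epsilon S(t)u_0+O(\epsilon^3)$ in $L^2$. Dividing \eqref{decay} by $\epsilon$ and letting $\epsilon\to0$, we see that $\xi$ has rate $\gamma$.

\section{Minimal number of Fourier modes for a given gain}\label{sec_modes}
We now prove Corollary \ref{cor_modes}, using that $G(N,r)$ is nonincreasing in $N$.

For (i), fix $\epsilon\in(0,1)$ and let $N_\pm=\lceil(1\pm\epsilon)c_*r^2/\log(M/r)\rceil$. Both numbers lie in the range of Theorem \ref{thm_mid}, which gives $G(N_+,r)<M<G(N_-,r)$ for large $r$. Hence $N_-<N_*(r,M)\le N_+$.

For (ii), let $K_\tau$ be the operator on $L^2(-1,1)$ with kernel $\sin(\tau(t-t'))/(\pi(t-t'))$. Rescaling \eqref{sine} gives
\[
\frac{\cP(\tau)}\tau=\frac12\big((I-K_\tau)^{-1}1,1\big)=\frac12\max_f\big\{2(f,1)-\|f\|^2+(K_\tau f,f)\big\},
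\]
where $f$ is real. The operator $K_\tau$ is norm continuous in $\tau\ge0$. For $f\ne0$, the form $(K_\tau f,f)=\frac1{2\pi}\int_{-\tau}^\tau|\hat f|^2$ increases strictly from $0$ to $\|f\|^2$. So $\cP(\tau)/\tau$ is continuous and increases strictly from $1$ to $\infty$, and $\tau_k$ is well defined. Theorem \ref{thm_many} states that $G(N,r)^2/(c_*r^2)\to\cP(\tau)/\tau$ when $c_*r^2/N\to\tau$. We conclude as in (i), with $N_\pm=\lceil(1\pm\epsilon)c_*r^2/\tau_k\rceil$.

For (iii), if $N\ge\epsilon r^2$, then $G(N,r)\le G(\lceil\epsilon r^2\rceil,r)=O(r)$ by Theorem \ref{thm_many}. If $N/r^2\to0$ along a subsequence, then (ii) shows that, for every $k>1$, we eventually have $G(N,r)^2>kc_*r^2$ along that subsequence.

\end{document}
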